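# Parameter Estimation at Any Exponential Rate with 6p States under Persistent Excitation of Known Level

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The matrix of Kreisselmeier's regressor extension is shown to be unnecessary for assigning the convergence rate. For $p$ parameters and a persistently exciting regressor with known excitation bounds, a smooth periodic estimator with $6p$ states attains any prescribed exponential rate. Its delay and its gain from output noise do not depend on the rate. The price is a long delay and a large dynamic range of the internal states. Two limits are proved for smooth estimators. If the error is to contract arbitrarily strongly within a fixed delay, then order times delay is at least of order $p^2$, which the design meets up to logarithmic factors at a fixed excitation level. Exact estimation in a fixed time requires $\lfloor p^2/4\rfloor$ states, however long that time is.**

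***Index Terms***—**Adaptive observers, affine systems, regressor extension, minimal order.**

## I. INTRODUCTION

Under persistency of excitation (PE), the gradient estimator identifies $p$ parameters with $p$ states, but its worst-case rate stays bounded as its gain is varied [1]. Kreisselmeier removed this limit in 1977 by filtering the regressor into a $p\times p$ matrix [2]. Such a matrix also underlies dynamic regressor extension and mixing [3], generalized parameter estimation-based observers [4], and the recent algebraic observers of [5]. Tavan [6] reduced the order of the adaptive observer for affine systems by dispensing with the state transition matrix, and introduced feedback from the extension into the regressor filter of [7]. The parameter estimator in [6] still has $p(p+5)/2$ states. We know of no earlier estimator of subquadratic order whose rate is assignable for general PE regressors.

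This note shows that the quadratic order can be avoided. Given the excitation bounds, a smooth periodic estimator with $6p$ states attains any exponential rate (Proposition 1). For affine systems with a stabilizing output injection and a PE regressor, this gives an adaptive observer with the same rate as the observer with known parameters (Proposition 2). For smooth estimators, the trade-off between order and delay is then determined up to logarithmic factors (Proposition 3), and exact estimation is shown to require quadratic order (Proposition 4).

The design produces one row of an extended regressor at a time and stores its digits. The obstacle is continuity. Every continuous quantizer has inputs on which it is undecided [8]. By the Borsuk–Ulam theorem, a matrix that ranges over a ball cannot be packed continuously and accurately into fewer numbers than it has entries. We use two staggered quantizers, of which at least one is always decided, and *feed the flag that identifies it back into the next row*. The flags then do not accumulate.

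The use of feedback from the extension was suggested by [6]. Staggered reading is familiar from shaft encoders, and clocked smooth flows that execute digital operations go back at least to [9]. The row filter is related to the gradient-based extension of [10]. Memory–sample trade-offs for regression are studied in [11], with memory counted in bits and with random data.

*Notation*: $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced norm, and $\|\cdot\|_F$ the Frobenius norm. The $i$-th unit vector is $\iota_i$. Scalar functions and products act on vectors entrywise. Smooth means $C^\infty$, and $p\ge2$.

## II. PROBLEM STATEMENT

Consider the affine system

$$\dot x=\mathcal A(u,y)x+\Omega(u,y)\theta+b(u,y),\qquad y=\mathcal C(u)x+\Psi(u)\theta, \tag{1}$$

where $x\in\mathbb R^n$, the signals $u$ and $y$ are measured, and $\theta\in\mathbb R^p$ is constant and unknown. As in [6], [7], choose a gain $\Gamma(u,y)$, put $\Lambda:=\mathcal A-\Gamma\mathcal C$, and introduce the filters

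$$\dot\Upsilon=\Lambda\Upsilon+\Omega-\Gamma\Psi,\qquad \dot{\hat z}=\Lambda\hat z+\Gamma y+b. \tag{2}$$

The error $\bar z:=x-\Upsilon\theta-\hat z$ obeys $\dot{\bar z}=\Lambda\bar z$. The known signals $Y:=y-\mathcal C\hat z$ and $\Xi:=\mathcal C\Upsilon+\Psi$ satisfy

$$Y=\Xi\theta+w, \tag{3}$$

with $w=\mathcal C\bar z$. Except in Proposition 2, (3) is treated as a general regression with a bounded measurable disturbance $w$.

For $\mu\in(0,1)$, let $\mathcal P_\mu$ be the set of measurable regressors with

$$\mu I\le\int_t^{t+1}\Xi^\top\Xi\,d\tau\le I\qquad\text{for all }t\ge0. \tag{4}$$

Any bounded PE regressor takes this form after time and (3) are rescaled. Thus time is measured in excitation windows.

A *smooth estimator of order $N$* is a system

$$\dot\xi=f(t,\xi,\Xi,Y),\qquad \hat\theta=h(t,\xi),\qquad \xi\in\mathbb R^N, \tag{5}$$

with smooth $f$ and $h$, a fixed initial state, and solutions defined for all $t\ge0$. The problem is to determine how large $N$ must be for $\bar\theta:=\theta-\hat\theta$ to decay at a prescribed rate for every $\Xi\in\mathcal P_\mu$.

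## III. DESIGN PROCEDURE

*Assumption 1* The regressor belongs to $\mathcal P_\mu$ for a known $\mu$.

The rate is set by an integer $L\ge2$. Define

$$\alpha:=\frac1{4p},\qquad \gamma:=\frac1{1+\lceil\log_2p\rceil},\qquad \ell:=\Big\lceil\frac{4\ln(64p)}{\gamma\mu}\Big\rceil,$$

$$M:=4L+1,\qquad \kappa:=\ln(8pM^{p+2}). \tag{6}$$

Fix the following smooth functions on $\mathbb R$.

- The staircase $\mathcal R$ is odd and nondecreasing, and equals $k$ on $[k-\frac25,k+\frac25]$ for each integer $k$.
- The step $\chi$ takes values in $[0,1]$, equals $1$ on $(-\infty,-1]$, and equals $0$ on $[0,\infty)$.
- The digit readers $D_1,\dots,D_p$ satisfy $|D_i|\le2L$. Moreover, $D_i(c)=n_i$ whenever $|c-\sum_{l=1}^pn_lM^{l-1}|\le\frac14$ with integers $|n_l|\le2L$.

The readers exist because the balanced base-$M$ expansion of an integer is unique.

The states are $\hat\theta,\eta,r,s,c_+,c_-\in\mathbb R^p$. All except $\hat\theta$ start at zero. Here $r$ is the current row, $s$ is the flag, and $c_\pm$ are the registers. A period consists of rounds $i=1,\dots,p$, followed by a correction. In round $i$, put

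$$v:=\iota_i+\alpha s,\qquad z:=\frac L\alpha(r-\iota_i),\qquad d_\sigma:=\mathcal R\Big(z-\frac\sigma4\Big),\quad\sigma=\pm1. \tag{7}$$

The round consists of four consecutive time slots:

$$\begin{aligned}
\text{S1 (steer):}\quad&\dot r=\gamma\,\Xi^\top\Xi(v-r),\qquad \dot\eta_i=\gamma(v-r)^\top\Xi^\top(Y-\Xi\hat\theta),\\
\text{S2 (select):}\quad&\dot c_\sigma=\kappa\,\chi(\sigma d_\sigma)(c_{-\sigma}-c_\sigma),\qquad \dot s=\kappa(\sin2\pi z-s),\\
\text{S3 (write):}\quad&\dot c_\sigma=M^{i-1}d_\sigma,\\
\text{S4 (clear):}\quad&\dot r=-\kappa r.
\end{aligned} \tag{8}$$

Two slots follow the last round:

$$\begin{aligned}
\text{S5 (correct):}\quad&\dot{\hat\theta}=\hat R^{-1}\eta,\\
\text{S6 (clear):}\quad&\dot\eta=-\kappa\eta,\qquad\dot c_\sigma=-\kappa c_\sigma.
\end{aligned} \tag{9}$$

The matrix $\hat R$ is the following static function of the state:

$$\hat R_{ij}:=I_{ij}+\frac\alpha L\Big[\big(1-\chi(2s_j)\big)D_i(c_{+,j})+\chi(2s_j)D_i(c_{-,j})\Big]. \tag{10}$$

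At every state, $\|\hat R-I\|\le2\alpha p=\frac12$. Hence $\hat R^{-1}$ is smooth and has norm at most $2$.

In each slot, the states not listed are constant. The listed right-hand sides are multiplied by a smooth gate $g(t)\ge0$ supported in the interior of the slot. Slot S1 has length $\ell+1$, with $g\le1$, and $g=1$ on a subinterval of length $\ell$. Every other slot has length $1$ and $\int g=1$.

To shorten the period, the rows may be divided among $q$ parallel *lanes*, where $1\le q\le p$. Each lane treats at most $\lceil p/q\rceil$ rows and has its own copy of $(r,s,c_+,c_-)$. A lane that finishes early waits, and row $i$ of (10) is read from the lane that treats it. The order and the period are

$$N=(4q+2)p,\qquad P=\lceil p/q\rceil(\ell+4)+2. \tag{11}$$

Neither depends on $L$.

*Proposition 1* Under Assumption 1, (7)–(10) is a smooth $P$-periodic estimator with bounded states, and

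$$|\bar\theta(t)|\le L^{-\lfloor t/P\rfloor}|\bar\theta(0)|+6\sqrt{2p(\ell+1)}\,\sup|w|. \tag{12}$$

In particular, for any $\lambda>0$, the choice $q=1$ and $L\ge e^{\lambda P}$ gives an estimator of order $6p$ with $|\bar\theta(t)|\le e^{-\lambda(t-P)}|\bar\theta(0)|$ when $w=0$.

*Proof 1* We bound the steering error, show that the registers retain all rows, and then estimate the parameter error.

*Step 1: the gradient flow.* Consider $\dot{\bar r}=-\gamma\Xi^\top\Xi\bar r$ on $[t_0,t_0+1]$, and put $\psi:=\Xi\bar r$. Then

$$\Xi(t)\bar r(t_0)=\psi(t)+\gamma(\mathcal T\psi)(t),$$

where $\mathcal T$ is the operator on $\mathcal L_2$ with kernel $\Xi(t)\Xi^\top(\tau)$ on the triangle $\tau<t$.

We bound $\mathcal T$ by the dyadic argument of [12]. Let $J:=\lceil\log_2p\rceil$. By (4), the interval can be cut into $2^J$ pieces, on each of which $\int\|\Xi\|_F^2\le1$. The triangle splits into $J$ dyadic layers of rectangles and one layer of small diagonal triangles. Within a layer, the blocks have disjoint $t$-ranges and disjoint $\tau$-ranges. Each rectangle has norm at most $1$ by (4), and each small triangle has Hilbert–Schmidt norm at most $1$. Thus $\|\mathcal T\|\le J+1=1/\gamma$.

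It follows that $\mu|\bar r(t_0)|^2\le4\int|\psi|^2$. Since $|\bar r|^2$ decreases by $2\gamma\int|\psi|^2$,

$$|\bar r(t_0+1)|^2\le(1-\gamma\mu/2)\,|\bar r(t_0)|^2. \tag{13}$$

*Step 2: one round.* Suppose that a round begins with

$$s\in[-1,1]^p,\qquad|r|\le2e^{-\kappa}, \tag{14}$$

as the first one does. Then $|v|\le\frac54$, so $\bar r:=v-r$ starts with norm at most $2$. During S1 it follows the gated gradient flow, and its norm does not increase. By (13), its final norm is at most $2e^{-\gamma\mu\ell/4}\le\alpha/8$. Also, $\mathcal R$ differs from the identity by at most $\frac35$. At the end of S1 we therefore have $|r|\le2$ and

$$|z_j/L-s_j|\le\tfrac18,\qquad|d_{\sigma,j}-z_j|\le1,\qquad|d_{\sigma,j}|\le2L. \tag{15}$$

The vectors $z$ and $d_\sigma$ are constant during S2 and S3. Slot S2 replaces $s$ by some $s'\in[-1,1]^p$ with

$$|s'_j-\sin2\pi z_j|\le2e^{-\kappa}\le\tfrac14. \tag{16}$$

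Slot S4 then restores (14). Hence (14)–(16) hold in every round.

*Step 3: the registers.* Put $\varepsilon:=M^pe^{-\kappa}$, so that $(p+1)\varepsilon\le\frac14$. Suppose that a period begins with $|c_{\sigma,j}|\le\varepsilon$, as the first one does. Slot S2 does not increase $\max_\sigma|c_{\sigma,j}|$, and all the slots S3 together add at most $(M^p-1)/2$. Thus $|c_{\sigma,j}|\le M^p/2$ throughout the period, and S6 restores the initial bound.

Fix a lane and an entry $j$. Let $z^{(l)}$ be the value of $z$ at the end of S1 for row $l$. After $k$ rounds, call $c_{\sigma,j}$ *correct* if it lies within $(k+1)\varepsilon$ of a sum $\sum_ln_lM^{l-1}$ over the rows treated so far, where the $n_l$ are integers with

$$|n_l|\le2L,\qquad|n_l-z^{(l)}_j|\le1.$$

We claim that, between rounds,

$$\sigma s_j\ge-\tfrac12\quad\Longrightarrow\quad c_{\sigma,j}\text{ is correct}. \tag{17}$$

For $k=0$ both registers are correct. Assume (17) before a round, and suppose that $\sigma s'_j\ge-\frac12$. By (16),

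$$\cos2\pi(z_j-\sigma/4)=\sigma\sin2\pi z_j\ge-\tfrac34>\cos\tfrac{4\pi}5.$$

Hence $z_j-\sigma/4$ lies within $\frac25$ of an integer, and that integer is $d_{\sigma,j}$. There are two cases.

- If $\sigma d_{\sigma,j}\ge0$, then $\sigma z_j\ge-\frac3{20}$, and (15) gives $\sigma s_j\ge-\frac12$. So $c_{\sigma,j}$ was correct, and S2 leaves it unchanged.
- If $\sigma d_{\sigma,j}\le-1$, then $\sigma z_j<0$, and (15) gives $-\sigma s_j\ge-\frac18$. So $c_{-\sigma,j}$ was correct. It is constant during S2, because $-\sigma d_{-\sigma,j}=\mathcal R(-\sigma z_j-\frac14)\ge0$. Slot S2 copies it into $c_{\sigma,j}$ with error at most $M^pe^{-\kappa}=\varepsilon$.

In both cases S3 appends the integer digit $d_{\sigma,j}$, which satisfies (15). This proves (17).

Let $R$ be the matrix whose $i$-th row is $r^\top$ at the end of S1 for row $i$. Then $R_{ij}=I_{ij}+\alpha z^{(i)}_j/L$. By (17), only correct registers receive positive weight in (10). Consequently, during S5,

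$$\|\hat R-R\|\le\frac{\alpha p}L=\frac1{4L}. \tag{18}$$

*Step 4: the parameter error.* Let $\bar\theta,\eta$ be the values at the start of a period, and $\bar\theta^+,\eta^+$ those at its end. Let $R^0$ collect the rows $r^\top$ at the beginning of the slots S1. By (14) and (15), $\|R^0\|\le2\sqrt p\,e^{-\kappa}$ and $\|R-R^0\|\le2$.

During S1 we have $\dot\eta_i=\dot r^\top\bar\theta+\gamma g\,\bar r^\top\Xi^\top w$. The value of $\eta$ used in S5 is therefore

$$\eta'=\eta+(R-R^0)\bar\theta+\omega,\qquad\omega_i:=\gamma\int g\,\bar r^\top\Xi^\top w\,dt.$$

Since $2\gamma\int g|\Xi\bar r|^2\le4$, the Cauchy–Schwarz inequality gives

$$|\omega|\le\sqrt{2p(\ell+1)}\,\sup|w|, \tag{19}$$

with the supremum taken over the current period. Slots S5 and S6 give

$$\bar\theta^+=\hat R^{-1}\big[(\hat R-R+R^0)\bar\theta-\eta-\omega\big],\qquad\eta^+=e^{-\kappa}\eta'.$$

Put $V:=|\bar\theta|+4L|\eta|$. From (18) and (6),

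$$\begin{aligned}V^+&\le\Big(\frac1{2L}+(4\sqrt p+8L)e^{-\kappa}\Big)|\bar\theta|+(2+4Le^{-\kappa})(|\eta|+|\omega|)\\&\le V/L+3|\omega|.\end{aligned} \tag{20}$$

Within the period, $\bar\theta(t)$ stays on the segment from $\bar\theta$ to $\bar\theta^+$. Iterating (20) with $\eta(0)=0$ and $L\ge2$ yields (12) and the boundedness of $\hat\theta$ and $\eta$. The other states were bounded in Steps 2 and 3. □

*Remark 1* The term $\alpha s$ in (7) is the essential feedback. By (15), it makes the new row reveal which old register is correct. The switch between the old registers can then be placed where the new digit is undecided anyway, so one flag suffices for any number of rows.

*Remark 2* The states $r,s,c_\pm$ do not depend on $Y$ or $\hat\theta$, and (20) holds for arbitrary $\bar\theta$ and $\eta$. After a jump of $\theta$, convergence therefore resumes with the next period, provided (4) persists. No detection mechanism is needed.

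*Remark 3* The design saves states but not bits. Each register has range $M^p$ and must be resolved to a fraction of one unit. Proposition 1 concerns dynamic order, and is not a recommendation for fixed-precision implementation at large $p$.

We now return to the system (1), with time normalized as in (4).

*Assumption 2* Along the trajectory, which is defined for all $t\ge0$, the signals $\Lambda$, $\mathcal C$ and $\Omega-\Gamma\Psi$ are bounded. The system $\dot{\bar z}=\Lambda\bar z$ is uniformly exponentially stable with rate $\beta>0$.

*Proposition 2* Let Assumptions 1 and 2 hold. Combine (2) with the estimator (7)–(10), taking $q=1$ and $L\ge2e^{\beta P}$, and put $\hat x:=\hat z+\Upsilon\hat\theta$. This observer has order $n(p+1)+6p$, and there is a constant $C$ such that

$$|x(t)-\hat x(t)|+|\bar\theta(t)|\le Ce^{-\beta t}\big(|\bar z(0)|+|\bar\theta(0)|\big). \tag{21}$$

*Proof 2* Since $w=\mathcal C\bar z$, (19) and (20) give, for some constant $C_1$,

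$$V((k+1)P)\le\tfrac12e^{-\beta P}V(kP)+C_1e^{-\beta kP}|\bar z(0)|.$$

Hence $e^{\beta kP}V(kP)\le|\bar\theta(0)|+2C_1e^{\beta P}|\bar z(0)|$ for all $k$. Finally, $x-\hat x=\bar z+\Upsilon\bar\theta$, and $\Upsilon$ is bounded by Assumption 2. □

*Remark 4* Consider the unknown single-input single-output plant of [2]. In observer canonical form, $p=2n$, $\Omega=[\,yI\ \ uI\,]$, $\Psi=0$, and $\Lambda$ is constant with an assignable spectrum. If $\Upsilon(0)=0$, both blocks of $\Upsilon$ are polynomials in $\Lambda$, so they are realized by $2n$ states. For bounded signals satisfying Assumption 1, any rate is then attained with $15n$ states.

## IV. LIMITS OF THE DESIGN

Let $w=0$. Any smooth estimator with $|\hat\theta(t)-\theta|\le\frac12|\theta|$ at some time has $N\ge p$, because $\partial\hat\theta(t)/\partial\theta$ is invertible at $\theta=0$. The order $6p$ is thus optimal up to a constant factor. We show next that a long delay is unavoidable at this order, and that exact convergence in a fixed time is impossible at this order for large $p$.

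Both proofs use regressors with one nonzero row, equal to a constant $\phi_k^\top$ on $[(k-1)/p,k/p)$. The nominal choice is

$$\phi_k^0:=\sqrt{p(1+\mu)/2}\;\iota_k,$$

with the index of $\iota_k$ taken modulo $p$. Its Gramian is $\frac{1+\mu}2I$ on every window. Hence there is $\delta=\delta(p,\mu)>0$ such that all sequences with $|\phi_k-\phi_k^0|<\delta$ belong to $\mathcal P_\mu$. We call them *admissible*.

At the instants $k/p$, the estimator obeys a smooth recursion $\xi_k=F_k(\xi_{k-1},\phi_k,\phi_k^\top\theta)$. Let $\xi_k^0$ and $S_k$ be the values of $\xi_k$ and $\partial\xi_k/\partial\theta$ at $\theta=0$. Then

$$S_k=A_kS_{k-1}+b_k\phi_k^\top,\qquad S_0=0, \tag{22}$$

where $A_k$ and $b_k$ are smooth functions of $(\xi_{k-1}^0,\phi_k)$. Only this recursion is used, so the results also cover estimators with scheduled switching or scheduled smooth resets.

*Proposition 3* For each integer $K\ge1$ there is $\epsilon=\epsilon(p,\mu,K)>0$ with the following property. If a smooth estimator satisfies

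$$|\hat\theta(K)-\theta|\le\epsilon|\theta| \tag{23}$$

for all $\Xi\in\mathcal P_\mu$ and all $\theta$ near zero, then $NK>p^2/64$.

*Proof 3* *Step 1: large fibers.* We use Gromov's waist theorem [13], [14, Theorem 1]. A continuous map from the unit sphere of $\mathbb R^\nu$ to $\mathbb R^N$, with $N<\nu$, has a fiber $\mathcal F$ with this property: for every $t>0$, its $t$-neighborhood in the sphere has at least the volume of the $t$-neighborhood of an equator of codimension $N$.

Let $G$ be a standard Gaussian vector in $\mathbb R^\nu$, and let $m_j$ be the mean norm of a standard Gaussian vector in $\mathbb R^j$. The maximum of $G^\top X$ over $\mathcal F$ equals $|G|$ times the cosine of the spherical distance from $G/|G|$ to $\mathcal F$. The theorem therefore gives

$$\mathbb E\max_{X\in\mathcal F}G^\top X\ge m_{\nu-N}.$$

Let $Q$ be an orthogonal projector of rank greater than $N$, and let $X'\in\mathcal F$. If $|Q(X-X')|\le c$ on $\mathcal F$, then

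$$G^\top X\le|(I-Q)G|+G^\top QX'+c|G|.$$

The same expectation is then at most $m_{\nu-N-1}+c\,m_\nu$. As $m_j$ is strictly increasing, there is $c_\nu>0$, depending only on $\nu$, such that

$$\max_{X\in\mathcal F}|Q(X-X')|\ge c_\nu. \tag{24}$$

*Step 2: hidden directions.* Suppose that $NK\le p^2/64$, so that $p\ge8$. Divide the samples of each window into four consecutive groups, each of size at most $p/2$. Put $l:=\lfloor4N/p\rfloor$, and note that $4Kl\le p/4$.

We shall choose a state $\zeta_k$ after each group $k$. Given $\zeta_k$, define

$$\|\theta\|_k:=\inf\Big\{\sum_i|\theta_i|:\ \theta=\sum_i\theta_i,\ \ \sum_iS^{(i)}\theta_i=0\Big\}. \tag{25}$$

The sums are finite, and each $S^{(i)}$ is the sensitivity (22) of an admissible history of $k$ groups that leads to $\zeta_k$ when $\theta=0$. This function may be infinite, but it is homogeneous and subadditive.

We claim that, for $k\le4K$, there are a state $\zeta_k$ and a subspace $E_k$ with

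$$\dim E_k\ge p-kl,\qquad\|\theta\|_k\le C^k|\theta|\ \text{ on }E_k, \tag{26}$$

where $C$ depends only on $p$ and $\mu$. For $k=0$, take $E_0=\mathbb R^p$.

Assume (26) for some $k<4K$. Let the next group have $a$ samples, and let $\Phi^0$ be the matrix of its nominal rows. Choose $E'\subset E_k\cap\ker\Phi^0$ of dimension $\dim E_k-a\ge p/4$. Let $E''$ be its orthogonal complement in $E_k$, and let $\Pi$ be the orthogonal projector onto $E'$. For linear maps $X:E'\to E''$ with $\|X\|_F=\rho$, put

$$\Phi_X:=\Phi^0(I-X\Pi).$$

For a sufficiently small $\rho=\rho(p,\mu)\le1$, these groups are admissible. They satisfy $\Phi_X(u+Xu)=0$ for $u\in E'$.

The state reached from $\zeta_k$ under $\Phi_X$, with $Y=0$, is continuous in $X$. Let $\mathcal F$ be a fiber of this map and $\zeta_{k+1}$ its value. By (22), appending $\Phi_X$ sends each $S^{(i)}$ to $AS^{(i)}+B\Phi_X$, with $A$ and $B$ independent of $i$. A decomposition of $u+Xu$ in (25) thus remains valid, and

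$$\|u+Xu\|_{k+1}\le2C^k|u|\qquad(X\in\mathcal F,\ u\in E'). \tag{27}$$

If $a\le l$, take any fiber, and let $E_{k+1}$ be the graph of one of its elements.

If $a>l$, the space of maps $X$ has dimension at least $(l+1)p/4>N$. Take the fiber of Step 1 and fix $X'\in\mathcal F$. Given fewer than $a-l$ vectors of $E''$, let $Q_1$ project $E''$ onto their orthogonal complement. The projector $X\mapsto Q_1X$ has rank at least $(l+1)p/4>N$. By (24), some vector $(X-X')u$, with $X\in\mathcal F$ and $|u|=1$, lies at distance at least $c_\nu\rho/\sqrt p$ from their span.

Choose $a-l$ vectors successively in this way. Each has Euclidean norm at most $2$ and, by (27), $\|\cdot\|_{k+1}$ at most $4C^k$. Let $E_{k+1}$ be spanned by these vectors and the graph of $X'$. Its dimension is $\dim E_k-l$. The distance bounds imply that any $\theta\in E_{k+1}$ splits into a vector of the graph and a combination of the chosen vectors, with all terms and coefficients bounded by a constant times $|\theta|$. That constant depends only on $p$ and $\mu$, since $\nu\le p^2$. Subadditivity proves (26).

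*Step 3: conclusion.* Let $H$ be the Jacobian of $h(K,\cdot)$ at $\zeta_{4K}$. By (23), $\|I-HS^{(i)}\|\le\epsilon$ for every history in (25). Every decomposition in (25) satisfies $\theta=\sum_i(I-HS^{(i)})\theta_i$. Hence $|\theta|\le\epsilon C^{4K}|\theta|$ on the nonzero subspace $E_{4K}$. This is impossible for $\epsilon<C^{-4K}$. □

*Remark 5* With $\hat\theta(0)=0$, the design of Section III satisfies (23) with $K=P$ and $\epsilon=1/L$. By (6) and (11),

$$NP=O(\mu^{-1}p^2\log^2p)\qquad\text{for every }1\le q\le p.$$

For fixed $\mu$, the trade-off between order and delay is therefore optimal up to a factor $O(\log^2p)$, over the whole range from linear to quadratic order.

*Proposition 4* Suppose that, for some integer $K$, a smooth estimator satisfies $\hat\theta(K)=\theta$ for all $\Xi\in\mathcal P_\mu$ and all $\theta$ near zero. Then $N\ge\lfloor p^2/4\rfloor$.

*Proof 4* Let $H$ be the Jacobian of $h(K,\cdot)$ at $\xi^0_{Kp}$. For $0\le k\le Kp$, put

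$$G_k:=HA_{Kp}\cdots A_{k+1},\qquad B_k:=\sum_{i>k}G_ib_i\phi_i^\top.$$

These matrices are smooth functions of $\xi_k^0$ and the later samples. Exactness and (22) give $G_kS_k=I-B_k$.

Let $W_k$ be the span of the rows of $I-B_k$ over all admissible continuations. It depends on the past only through $\xi^0_k$, and

$$W_0=0,\qquad W_{Kp}=\mathbb R^p,\qquad W_{k+1}\subset W_k+\mathbb R\phi_{k+1}. \tag{28}$$

Each $\dim W_k$ is lower semicontinuous in the samples. Restrict the samples to a small product neighborhood of a history that maximizes $\sum_k\dim W_k$. There all these dimensions are constant, and each $W_k$ has a basis that depends smoothly on $\xi_k^0$. The map from the past samples to $W_k$ is thus smooth. Its differential takes values in $\mathrm{Hom}(W_k,\mathbb R^p/W_k)$ and has rank at most $N$.

Let $j:=\lfloor p/2\rfloor$. By (28), there is a first index $k^*$ with $\dim W_{k^*}=j$, and $\dim W_k<j$ for $k<k^*$. Call a $j$-dimensional subspace $U\supset W_k$ *good* for a history if the differential, reduced modulo $U$, is onto $\mathrm{Hom}(W_k,\mathbb R^p/U)$. We show that a good pair of history and subspace exists for each $k\le k^*$. This is trivial for $k=0$.

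Take such a pair at some $k<k^*$. Surjectivity is the nonvanishing of minors, so the good subspaces for this history are dense in the Grassmannian of $j$-dimensional subspaces containing $W_k$. The subspaces that contain an allowed sample $\phi_{k+1}\notin W_k$ form a nonempty open subset of it. Choose a good $U$ in this subset, together with such a sample.

The new sample varies independently of the earlier ones. Hence the differential of $W_k+\mathbb R\phi_{k+1}$, reduced modulo $U$, is onto $\mathrm{Hom}(W_k+\mathbb R\phi_{k+1},\mathbb R^p/U)$. By (28), the reduced differential of $W_{k+1}$ is obtained by restricting these homomorphisms to $W_{k+1}$. It is therefore also onto.

At $k^*$ we have $U=W_{k^*}$, and so $N\ge j(p-j)=\lfloor p^2/4\rfloor$. □

*Remark 6* With scheduled resets, Proposition 4 is sharp up to $p+1$ states, by Gaussian elimination. After $j$ windows, store a relation $\theta'=F\theta''+g$ between the first $j$ parameters and the others. In the next window, integrate the first row of the normal equations of the reduced regression, whose regressor is $\Xi\,\mathrm{col}(F,I)$. Its pivot is at least $\mu$, so one more parameter can be eliminated. This gives $\theta$ after $p$ windows with at most $\lfloor p^2/4\rfloor+p+1$ states.

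## V. CONCLUSION

Under persistent excitation of known level, the order that a smooth estimator needs for an arbitrary exponential rate is linear in the number of parameters. Feedback from the stored extension into the next regressor row makes this possible, and the estimator fits directly into the adaptive observer for affine systems. Quadratic order remains necessary for arbitrarily strong contraction within a bounded number of windows, and for exact estimation in a fixed time. The best constant in the linear order, the logarithmic gap in the delay, and the least dynamic range of the internal states are left open.

## REFERENCES

[1] Y. Chitour, P. Mason and D. Prandi, "Worst exponential decay rate for degenerate gradient flows subject to persistent excitation," *SIAM J. Control Optim.*, vol. 59, 2021.

[2] G. Kreisselmeier, "Adaptive observers with exponential rate of convergence," *IEEE Trans. Autom. Control*, vol. 22, no. 1, pp. 2–8, 1977.

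[3] S. Aranovskiy, A. Bobtsov, R. Ortega and A. Pyrkin, "Performance enhancement of parameter estimators via dynamic regressor extension and mixing," *IEEE Trans. Autom. Control*, vol. 62, no. 7, pp. 3546–3550, 2017.

[4] R. Ortega, A. Bobtsov, N. Nikolaev, J. Schiffer and D. Dochain, "Generalized parameter estimation-based observers: Application to power systems and chemical-biological reactors," *Automatica*, vol. 129, 109635, 2021.

[5] B. Yi, R. Ortega, O. Zarina, A. Bobtsov and A. Pyrkin, "Two new algebraic observers for non-uniformly observable state-affine systems," arXiv:2612.43248.

[6] M. Tavan, "Dynamic regressor extension and mixing-based redesign of adaptive observer for affine systems," arXiv:2501.15471, 2025.

[7] Q. Zhang, "Adaptive observer for multiple-input-multiple-output (MIMO) linear time-varying systems," *IEEE Trans. Autom. Control*, vol. 47, no. 3, pp. 525–529, 2002.

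[8] L. Lamport, "Buridan's principle," *Found. Phys.*, vol. 42, 2012.

[9] M. S. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theoret. Comput. Sci.*, vol. 138, 1995.

[10] L. Wang, R. Ortega, A. Bobtsov, J. G. Romero and B. Yi, "Identifiability implies robust, globally exponentially convergent on-line parameter estimation," *Int. J. Control*, 2024.

[11] V. Sharan, A. Sidford and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," *Proc. 51st ACM STOC*, 2019.

[12] P. Oswald, "On the convergence rate of SOR: A worst case estimate," *Computing*, vol. 52, 1994.

[13] M. Gromov, "Isoperimetry of waists and concentration of maps," *Geom. Funct. Anal.*, vol. 13, 2003.

[14] Y. Memarian, "On Gromov's waist of the sphere theorem," *J. Topol. Anal.*, vol. 3, 2011; arXiv:0911.3972.
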